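# Co-Separable Factorization of Accretive Inverse M-Matrices: Cores of Side $\tilde\Theta(r^{3/2})$ Nearly Match the Rank-$r$ SVD

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-separable nonnegative matrix factorization (CoS-NMF) approximates a matrix $M$ by $P_1SP_2$, where the core $S$ is a submatrix of $M$ and the nonnegative factors $P_1,P_2$ contain identity blocks. Guarantees for models of this kind usually assume that the data are close to a matrix with such a structure. We prove that no such assumption is needed when $M$ is an inverse M-matrix with $M+M^T\succeq0$. This class contains all symmetric inverse M-matrices and the normalized PageRank matrices of strongly connected directed graphs.

For every matrix in the class, every rank $r$ and every $0<\varepsilon\le1$, a randomized algorithm finds a CoS-NMF whose Frobenius error is at most $1+\varepsilon$ times that of the rank-$r$ truncated SVD. Its core has side $\tilde O(r^{3/2}/\varepsilon^3)$, independently of the order and the conditioning of $M$. The exponent $3/2$ is optimal, even for symmetric matrices. More generally, for $2\le C\le\sqrt r$ the worst-case side needed for error ratio $C$ is $r^{3/2}/C$, up to logarithmic factors. The main tool is a one-sided sampling inequality for M-matrices.

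## 1 Introduction

Nonnegative matrix factorization (NMF) approximates a nonnegative matrix by a product of two thin nonnegative matrices. It is NP-hard [19]. It becomes tractable under separability, which means that a few columns of the input, called anchors, generate all the others [1]. Pan and Ng [18] introduced a two-sided model in which one small submatrix represents the whole input.

**Definition 1.** A *co-separable approximation* of $M\in\mathbb R^{n\times n}_+$ is a matrix
$$P_1\,M(\mathcal K_1,\mathcal K_2)\,P_2,\qquad P_1,P_2\ge0,\quad P_1(\mathcal K_1,:)=I,\quad P_2(:,\mathcal K_2)=I,$$
where $\mathcal K_1,\mathcal K_2$ are nonempty index sets. Its *core* is $M(\mathcal K_1,\mathcal K_2)$.

Pan and Ng found that factorizations through a selected core fit their document data almost as well as unconstrained NMF. They asked for a better understanding of co-separable matrices and for algorithms with guarantees under noise. This raises a more basic question. When does a good small core exist at all, and how large must it be?

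The strongest benchmark is the truncated SVD. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $M$, let $M_r$ be a best rank-$r$ approximation, and put
$$\tau_r=\|M-M_r\|_F=\Big(\sum_{i>r}\sigma_i^2\Big)^{1/2}.$$
For general nonnegative matrices, no core of size depending only on $r$ can compete with $\tau_r$ (Example 2). We show that the situation is different for the following class.

**Definition 2.** An invertible matrix $M\ge0$ is an *inverse M-matrix* if the off-diagonal entries of $A=M^{-1}$ are nonpositive. It is *accretive* if $M+M^T\succeq0$.

Inverse M-matrices are the Green's matrices of transient Markov chains, up to diagonal scaling [7]. The following are accretive.

- All symmetric inverse M-matrices. These include regularized Laplacian kernels $(L+\delta I)^{-1}$, $\delta>0$, of weighted graphs, and covariance matrices with nonnegative partial correlations.
- All matrices $(I-B)^{-1}$ with $B\ge0$ and $\|B\|_2<1$. These include diffusion kernels of bipartite document–word graphs. They also include $\Lambda(I-\alpha P)^{-1}\Lambda^{-1}$, where $P$ is any stochastic matrix with a positive stationary distribution $\pi$, $\Lambda=\operatorname{diag}(\pi)^{1/2}$ and $0<\alpha<1$. Reversibility is not needed.

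Moreover, every inverse M-matrix becomes accretive after an explicit diagonal scaling (Property 2).

**Theorem 1.** *Let $M$ be an accretive inverse M-matrix of order $n$, let $1\le r<n$ and let $\varepsilon>0$. With probability at least $1/2$, Algorithm 1 returns a co-separable approximation such that*
$$\|M-P_1M(\mathcal K,\mathcal K)P_2\|_F\le(1+\varepsilon)\,\tau_r,$$
$$|\mathcal K|=O\!\left(\Big(r+\frac{r^{3/2}}{\varepsilon}+\frac{r^{3/2}}{\varepsilon^3}\Big)\log^3\!\Big(2r+\frac1\varepsilon\Big)\right).$$
*The implied constant is absolute.*

Let $\tau_r^+\ge\tau_r$ be the least Frobenius error of an NMF of $M$ with inner dimension $r$.

**Theorem 2.** *For every $r\ge9$ and $C\ge1$ there is a symmetric inverse M-matrix for which every co-separable approximation with Frobenius error at most $C\tau_r^+$ satisfies*
$$\min\{|\mathcal K_1|,|\mathcal K_2|\}\ge\frac{\lfloor r/3\rfloor^{3/2}}{24\,C}.$$

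Thus, on this class, the worst-case side is $\tilde\Theta(r^{3/2})$ for each fixed $\varepsilon$, and $\tilde\Theta(r^{3/2}/C)$ for error ratios $2\le C\le\sqrt r$. Here tildes hide logarithmic factors. Both statements hold whether the benchmark is the SVD or the best NMF.

### 1.1 Related Problems

Robust algorithms for separable NMF [1, 12, 17] assume that the input is a small perturbation of a separable matrix. Blum, Har-Peled and Raichel [3] approximate a point set by the convex hull of a subset, with additive error relative to the best subset. These results do not show that good anchors exist.

If the coefficients may have either sign, CUR decompositions achieve error $(1+\varepsilon)\tau_r$ for every matrix [9], and $O(r/\varepsilon)$ rows and columns suffice for $\varepsilon<1$ [4]. Nonnegative versions were proposed, with heuristic algorithms, in [13]. Theorem 1 gives a nonnegative version with a relative-error guarantee on our class. Theorem 2 shows that a size linear in $r$ is then impossible at a constant error ratio.

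The closest work on the same matrices is by Fornace and Lindsey [10, 11]. They compress inverse Laplacians of reversible chains onto selected states by Nyström approximation, whose error they control in the nuclear norm. Nyström approximation cannot give Theorem 1, because its Frobenius error ratio can grow with $n$ [20]; see Example 1.

Our main tool is related to the sampling theorems of Krieg and Ullrich [14] and of Dolbeault, Krieg and Ullrich [8]. For any invertible $M=A^{-1}$, the latter gives a set $\mathcal K$ of size $O(r)$ such that
$$f(\mathcal K)=0\quad\Longrightarrow\quad\|f\|\le\frac{\tau_r}{\sqrt r}\|Af\|.$$
Nonnegative coefficients call for a one-sided statement, in which $f(\mathcal K)\le0$ controls the positive part of $f$. We prove one in Theorem 3. We know of no earlier result of this form.

The proof borrows several techniques. The sampling density is modeled on [14]. We use the reweighting lemma of [5], a projection argument familiar from $\ell_1$ row sampling [6], and the Gaussian perturbation used in PAC-Bayes margin bounds [15].

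### 1.2 The Outline

Section 2 collects properties of inverse M-matrices and reduces Theorem 1 to the one-sided inequality. Section 3 compares the model with skeleton approximation and NMF, and shows that neither hypothesis on $M$ can be dropped. Section 4 gives the algorithm and proves Theorem 1. Section 5 proves Theorem 2.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector, $f_+=\max(f,0)$ and $f_-=\max(-f,0)$. We write $\tau=\tau_r$, which is positive when $M$ is invertible and $r<n$.

## 2 Properties of Inverse M-Matrices

We use the following standard facts [2]. Let $A$ have nonpositive off-diagonal entries. Then these conditions are equivalent:

- $A$ is invertible and $A^{-1}\ge0$;
- $A=\lambda I-B$, where $B\ge0$ has spectral radius below $\lambda$;
- $Az>0$ for some $z>0$.

Such an $A$ is a nonsingular M-matrix. So are its principal submatrices, and it is positive definite if it is symmetric.

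The first two properties are classical. The first says that any selected rows come with their own anchor columns.

**Property 1 (Anchor columns).** *Let $M$ be an inverse M-matrix and $\mathcal K\ne\emptyset$. There is $P_2\ge0$ with $P_2(:,\mathcal K)=I$ and $M(\mathcal K,:)=M(\mathcal K,\mathcal K)P_2$.*

*Proof.* Let $\mathcal F$ be the complement of $\mathcal K$. The $(\mathcal K,\mathcal F)$ block of $MA=I$ reads
$$M(\mathcal K,\mathcal K)A(\mathcal K,\mathcal F)+M(\mathcal K,\mathcal F)A(\mathcal F,\mathcal F)=0.$$
Take $P_2(:,\mathcal F)=-A(\mathcal K,\mathcal F)A(\mathcal F,\mathcal F)^{-1}\ge0$. ∎

**Property 2 (Scaling).** *Let $M$ be any inverse M-matrix. Put $x=M\mathbf 1$, $y=M^T\mathbf 1$ and $\Lambda=\operatorname{diag}(\sqrt{y_i/x_i})$. Then $\Lambda M\Lambda^{-1}$ is an accretive inverse M-matrix.*

*Proof.* Let $B=\Lambda A\Lambda^{-1}$ and $z_i=\sqrt{x_iy_i}$. Then $Bz=\Lambda\mathbf 1>0$ and $B^Tz=\Lambda^{-1}\mathbf 1>0$. So $B+B^T$ is a symmetric nonsingular M-matrix, and hence positive definite. It is congruent to $B^{-1}+B^{-T}$. ∎

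Co-separable approximations are preserved by positive diagonal scalings, as in [18, Property 8]. Theorem 1 therefore applies to every inverse M-matrix if both errors are measured in the norm $\|\Lambda(\cdot)\Lambda^{-1}\|_F$.

**Property 3 (Resolvents).** *Let $M$ be an accretive inverse M-matrix. For $s>0$ put $X_s=(I+sA)^{-1}$. Then*
$$X_s\ge0,\qquad\|X_s\|_2\le1,\qquad\|X_s\|_F^2\le r+\tau^2/s^2,\tag{1}$$
$$I=X_s+sX_sA,\qquad X_s-X_{2s}=\tfrac12X_s(I-X_{2s}).\tag{2}$$

*Proof.* The matrix $I+sA$ is a nonsingular M-matrix, so $X_s\ge0$. Since $A+A^T=A(M+M^T)A^T\succeq0$, we have
$$(I+sA)^T(I+sA)\succeq I+s^2A^TA.$$
Hence $\|X_s\|_2\le1$ and
$$\|X_s\|_F^2\le\sum_i\frac{\sigma_i^2}{\sigma_i^2+s^2}\le r+\frac{\tau^2}{s^2}.$$
The first identity in (2) is the definition of $X_s$. The second follows from $X_s-X_{2s}=sX_sAX_{2s}$ and $I-X_{2s}=2sAX_{2s}$. ∎

We next reduce the approximation problem to a statement about signs.

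**Property 4 (From signs to factors).** *Let $M$ be an accretive inverse M-matrix, let $\kappa>0$ and let $\mathcal K\neq\emptyset$. Suppose that for all $f\in\mathbb R^n$,*
$$f(\mathcal K)\le0\quad\Longrightarrow\quad\|f_+\|\le\frac{\tau}{\sqrt\kappa}\,\|Af\|.\tag{3}$$
*Then $M$ has a co-separable approximation with core $M(\mathcal K,\mathcal K)$ and Frobenius error at most $\big(1+(r/\kappa)^{1/3}\big)^{3/2}\tau$.*

*Proof.* Let $d_i$ be the distance from row $i$ of $M$ to the cone generated by the rows of $M(\mathcal K,:)$. By duality with the polar cone,
$$d_i=\max\{(Mg)(i):\ \|g\|\le1,\ (Mg)(\mathcal K)\le0\}.$$
For a feasible $g$ put $f=Mg$. By (1), (2) and (3), for every $s>0$,
$$f(i)\le(X_sf_+)(i)+s(X_sg)(i)\le(\tau/\sqrt\kappa+s)\,\|X_s(i,:)\|.$$
Consequently
$$\Big(\sum_id_i^2\Big)^{1/2}\le(\tau/\sqrt\kappa+s)\sqrt{r+\tau^2/s^2}.$$
With $s=\tau r^{-1/2}(r/\kappa)^{1/6}$, the right side equals the stated bound.

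Let row $i$ of $P_1$ hold nonnegative coefficients attaining $d_i$, using a unit vector when $i\in\mathcal K$. Then $\|M-P_1M(\mathcal K,:)\|_F^2=\sum_id_i^2$. Property 1 supplies $P_2$ with no further error. ∎

## 3 The Relationships with Skeleton Approximation and NMF

Pan and Ng showed that co-separable matrices have exact CUR decompositions and that the converse can fail. Inverse M-matrices arise naturally from this comparison.

**Property 5 (Principal skeletons).** *Let $M\ge0$ have positive principal minors. Then $M$ is an inverse M-matrix if and only if $M(\mathcal K,\mathcal K)^{-1}M(\mathcal K,:)\ge0$ for every nonempty $\mathcal K$. In that case every principal skeleton, or Nyström approximation,*
$$M(:,\mathcal K)\,M(\mathcal K,\mathcal K)^{-1}M(\mathcal K,:)$$
*is a co-separable approximation.*

*Proof.* The forward implication and the last assertion follow from Property 1 applied to $M$ and $M^T$. Conversely, let $\mathcal K$ be the complement of $\{j\}$. Then
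$$M(\mathcal K,\mathcal K)^{-1}M(\mathcal K,j)=-A(\mathcal K,j)/A(j,j),$$
and $A(j,j)=\det M(\mathcal K,\mathcal K)/\det M>0$. Hence $A(\mathcal K,j)\le0$. ∎

These skeletons are not accurate enough for Theorem 1. The next example is of the type used in [20].

**Example 1.** The matrix $M=I+\mathbf 1\mathbf 1^T$ is a symmetric inverse M-matrix with $\tau_1=\sqrt{n-1}$. A principal skeleton with $k\le n/2$ indices leaves the residual $I+\mathbf 1\mathbf 1^T/(k+1)$ on the other $n-k$ indices. Its error ratio is at least $\sqrt n/(2k+2)$.

If either hypothesis on $M$ is removed, Theorem 1 fails even for unconstrained NMF.

**Example 2.** For even $n\ge4$ let $B(i,j)=1+\cos(2\pi(i-j)/n)$. This matrix is nonnegative and positive semidefinite, and $\tau_3=0$. Its rows have $n$ distinct supports, so its nonnegative rank is at least $\log_2n$. Thus nonnegativity and accretivity alone do not suffice.

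Next, the matrix
$$\begin{pmatrix}\delta I&B\\0&\delta I\end{pmatrix}$$
is an inverse M-matrix for every $\delta>0$, and it has $\tau_3\le\delta\sqrt{2n}$. The matrices of nonnegative rank less than $\log_2n$ form a closed set. So the distance from this block matrix to any such matrix stays bounded away from zero as $\delta\to0$. Thus being an inverse M-matrix does not suffice in the unweighted norm.

## 4 Sampling Model and Algorithm

In this section $M$ is an accretive inverse M-matrix and $1\le r<n$.

### 4.1 Selection of the Core

Fix $\kappa\ge1$. Statement (3) is unchanged when $M$ is multiplied by a positive scalar, so we normalize $\tau^2=\kappa$. Put
$$\rho=r+\kappa,\qquad\Delta=\sqrt{r\kappa\rho},\qquad\ell=11+\lceil\log_2\rho\rceil.$$
Note that $\Delta\ge\max\{r,\kappa\}\ge\rho/2$.

We use two absolute constants: a small $c\le2^{-7}$, and a large $C_1$ chosen after $c$. Let $t$ be the largest power of two not exceeding $c\kappa/(\ell\Delta)$, and let $k=\lceil C_1\ell^3\Delta\rceil$. Then
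$$t\ell\le c,\qquad r\rho t\le c\Delta,\qquad r\le\kappa/t\le2\ell\Delta/c.\tag{4}$$

Let $B_1,B_2,\dots$ list the matrices
$$\sqrt s\,X_s\ \text{ and }\ \sqrt s\,X_s^T\quad(s=1,\tfrac12,\tfrac14,\dots,t),\qquad tX_t,\qquad M-M_r.$$
Put $\beta_i=\|B_i\|_F$ and $\beta=\sum_i\beta_i$. By (1), $\|\sqrt sX_s\|_F\le\sqrt{sr}+\sqrt{\kappa/s}$. Summing the geometric series gives
$$\beta\le9\big(\sqrt r+\sqrt{\kappa/t}\big)\le18\sqrt{\kappa/t}.$$

Let $\Phi$ be the horizontal concatenation of the blocks $\sqrt{\beta/\beta_i}\,B_i$, and let $\mathcal E=\{\Phi\xi:\|\xi\|\le1\}$. Then $\|\Phi\|_F=\beta$. Taking $\xi=(\sqrt{\beta_i/\beta}\,\xi_i)_i$ shows that
$$\sum_iB_i\xi_i\in\mathcal E\quad\text{whenever all }\|\xi_i\|\le1.\tag{5}$$

Finally put $Y=X_{1/128}$, so that $\|Y\|_F^2\le2^{14}\rho$. Define a positive probability distribution on the indices by
$$\nu(z)=\frac{\|\Phi(z,:)\|^2}{2\|\Phi\|_F^2}+\frac{\|Y(z,:)\|^2}{2\|Y\|_F^2}.\tag{6}$$

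**Algorithm 1 (CoS-NMF by resolvent sampling).** Input: $M$, $r$, $\varepsilon$.

1. Set $\kappa=\max\{1,\ r/((1+\varepsilon)^{2/3}-1)^3\}$, and compute $k$ and $\nu$ as above.
2. Let $\mathcal K$ be the set of indices obtained in $k$ independent draws from $\nu$.
3. Minimize $\|M-P_1M(\mathcal K,:)\|_F$ over $P_1\ge0$ with $P_1(\mathcal K,:)=I$.
4. Set $P_2=M(\mathcal K,\mathcal K)^{-1}M(\mathcal K,:)$ and return $(\mathcal K,P_1,P_2)$.

The main work consists of one SVD, $O(\ell)$ matrix inversions, and at most $n$ nonnegative least squares problems in at most $k$ variables. The error can be compared with $\tau$, so repetition amplifies the success probability.

### 4.2 Sampling a Nonnegative Function

We first show that a small random sample contains a point where a nonnegative function is small. This holds simultaneously for a whole family of functions, even when the sample size is far below the dimension of the family. We use two published results.

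**Reweighting** [5, Lemma 1]. Let $H\subseteq\mathbb R^N$ be a subspace of dimension at most $r$, and let $h>0$. There is a diagonal matrix $W$ with entries in $[0,1]$, at most $r/h$ of its diagonal entries different from $1$, such that the orthogonal projector onto $WH$ has all diagonal entries at most $h$.

**Concentration** [16]. For a product probability measure on $m$ coordinates, a nonempty set $\mathcal T$ and $h\geq0$,
$$\Pr(\mathcal T)\,\Pr\big(d(\cdot,\mathcal T)\ge h\big)\le e^{-h^2/(2m)},\tag{7}$$
where $d$ is the Hamming distance.

**Property 6 (Small values).** *There is an absolute constant $C_0\ge8$ for which the following holds. Let $\mu$ be a probability measure on a finite set $V$. Let $H$ be a space of real functions on $V$ of dimension at most $r$, and let $\phi:V\to\mathbb R^d$ satisfy $\|\phi(z)\|^2\le D$ for all $z$. Let $m\ge16$ be an integer and put $N=\lceil C_0(m+r\log2r)\rceil$.*

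*Call a pair $(b,U)$ admissible if*

- *$b=\psi+\langle\phi(\cdot),\xi\rangle$ with $\psi\in H$ and $\|\xi\|\le1$, and $b\ge0$ on $V$;*
- *$U\subseteq V$ and $\mu(V\setminus U)\le1/(4N)$.*

*With probability at least $1-2e^{-m/8}$, a sample of $m$ independent points from $\mu$ contains, for every admissible pair, a point $z$ such that*
$$b(z)\le16\,\frac Nm\,\mathbb E_\mu[b\mathbf 1_U]+72\sqrt{D/m}.\tag{8}$$

*Proof.* Call an $m$-tuple *typical* if, for every admissible pair, more than $m/2$ of its entries satisfy (8). Every tuple within Hamming distance $m/2$ of a typical tuple has the required property. By (7), it suffices to show that a random tuple is typical with probability at least $1/2$.

Draw $z_1,\dots,z_N$ independently from $\mu$. Apply the reweighting lemma to $\{(\psi(z_i))_i:\psi\in H\}$ with $h=200r/N$. This gives weights $w_i\in[0,1]$, at most $N/200$ of them different from $1$. The projector $\Pi$ onto $\{(w_i\psi(z_i))_i:\psi\in H\}$ satisfies $\Pi_{ii}\le200r/N$. Let $\Psi$ be the matrix with rows $w_i\phi(z_i)^T$.

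Now mark each index independently with probability $p=2m/N\le1/4$. Let $S$ be the marked set and put $\delta=\mathbf 1_S-p\mathbf 1$. Given the points, consider four events.

1. $|S|\ge m$. This fails with probability at most $e^{-m/4}\le1/40$, by Chernoff's bound.
2. Fewer than $m/4$ marked indices have $w_i\ne1$. Their expected number is at most $m/100$, so this fails with probability at most $1/25$.
3. $\|\Pi\delta\|_\infty\le1/4$. Since $\sum_j\Pi_{ij}^2=\Pi_{ii}$, Hoeffding's inequality bounds the failure probability by $2Ne^{-N/(1600r)}$. This is at most $1/40$ for large $C_0$.
4. $\|\Psi^T(I-\Pi)\delta\|^2\le80mD$. The expectation is at most $p\|\Psi\|_F^2\le2mD$, so this fails with probability at most $1/40$.

All four hold with probability at least $7/8$. Suppose they do. For any admissible pair put $x_i=w_ib(z_i)\ge0$. Then $(I-\Pi)x=(I-\Pi)\Psi\xi$, and so
$$\sum_{i\in S}x_i=p\sum_ix_i+\langle\Pi\delta,x\rangle+\langle\delta,(I-\Pi)\Psi\xi\rangle\le\frac12\sum_ix_i+\sqrt{80mD}.$$
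Rearranging gives
$$\sum_{i\in S}w_ib(z_i)\le\sum_{i\notin S}b(z_i)+18\sqrt{mD}.\tag{9}$$

Given $|S|\ge m$, the first $m$ marked points are independent with law $\mu$. Suppose they form an atypical tuple, and choose a witnessing pair $(b,U)$ as a function of that tuple. Conditionally on $S$ and the marked points, the unmarked points are still independent with law $\mu$. By a union bound and Markov's inequality, with probability at least $1/2$ they all lie in $U$ and satisfy
$$\sum_{i\notin S}b(z_i)\le4N\,\mathbb E_\mu[b\mathbf 1_U].$$

In this case one of the four events must fail. Otherwise more than $m/4$ marked points would have weight $1$ and violate (8). The left side of (9) would then exceed $4N\mathbb E_\mu[b\mathbf 1_U]+18\sqrt{mD}$, a contradiction.

It follows that $\frac{39}{40}\cdot\Pr(\text{atypical})\cdot\frac12\le\frac18$. Hence $\Pr(\text{atypical})<1/2$. ∎

### 4.3 The One-Sided Sampling Inequality

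**Theorem 3.** *Let $M$ be an accretive inverse M-matrix, $1\le r<n$ and $\kappa\ge1$. With probability at least $1/2$, the set $\mathcal K$ obtained from*
$$k=O\big(\sqrt{r\kappa(r+\kappa)}\,\log^3(r+\kappa)\big)$$
*independent draws from (6) satisfies (3) for all $f\in\mathbb R^n$ simultaneously.*

The idea is to split a violating vector as $f=a-b$. The part $a$ is a smoothed version of $f_+$, whose level sets have complexity about $\kappa/t$. The part $b$ is nonnegative and has relative mean about $t$ on such a level set. About $r\rho t$ samples then suffice to find a point where $b<a$. When $\kappa=r$, the two costs balance at $t\approx r^{-1/2}$, which gives $r^{3/2}$.

*Proof.* For $x\in\mathbb R^n$ write $\bar x(z)=x(z)/\sqrt{\nu(z)}$, so that $\mathbb E_\nu[\bar x\bar y]=\langle x,y\rangle$. Put
$$\phi(z)=\Phi(z,:)^T/\sqrt{\nu(z)}\in\mathbb R^d,\qquad H=\{\bar x:x\in\operatorname{range}M_r\}.$$
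By (4) and (6),
$$\|\phi(z)\|^2\le D:=648\,\kappa/t\le1296\,\ell\Delta/c.\tag{10}$$

**Step 1: a good event for the sample.** A *level* is a power of two $\theta$ with $1/4\le\theta\le(2^{15}\rho)^{1/2}$. There are at most $\ell$ levels. For each level define
$$\alpha=\frac1{64\theta^2\ell},\qquad m=\lfloor k\alpha/2\rfloor,\qquad\eta^2=\frac{\theta^2}{32D\log(16k^3)},$$
and let $N$ be as in Property 6. For $C_1$ large,
$$m\ge\frac{C_1\ell^2\Delta}{256\,\theta^2}\ge\frac{C_1\ell^2\Delta}{2^{23}\rho}\ge\frac{C_1\ell^2}{2^{24}}.\tag{11}$$
We have $\log k=O(\ell+\log C_1)$, $\alpha\ge1/k$ and $N\le3C_0k$. Hence, by (10) and (11), a large enough $C_1$ also gives
$$2/\eta^2\le m/16,\qquad6\ell e^{-m/16}<1/4,\qquad k^{-3}\le\alpha/(4N).\tag{12}$$

For $\omega=(\omega_1,\omega_2)\in\mathbb R^d\times\mathbb R^d$ put
$$V_\omega=\{z:\ \langle\phi(z),\omega_1\rangle\ge3\theta/4,\ \ \langle\phi(z),\omega_2\rangle\ge3\theta/4\}.$$
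When $\nu(V_\omega)\ge\alpha$, we apply Property 6 on $V_\omega$ with $\mu=\nu(\cdot\mid V_\omega)$. Let $F_\theta$ be the set of $\omega$ such that $\nu(V_\omega)\ge\alpha$ and, for some admissible pair, no point of $\mathcal K\cap V_\omega$ satisfies (8).

Fix $\omega$ with $\nu(V_\omega)\ge\alpha$. At least $m$ draws land in $V_\omega$, except with probability at most $e^{-k\alpha/8}$. Given this, the first $m$ of them are independent with law $\mu$. Therefore $\Pr(\omega\in F_\theta)\le3e^{-m/8}$.

Let $\gamma_\theta$ be the Gaussian measure $\mathcal N(0,\eta^2I)$ on $\mathbb R^{2d}$. By Fubini's theorem, Markov's inequality and a union bound, with probability at least $1/2$,
$$\gamma_\theta(F_\theta)\le6\ell e^{-m/8}\quad\text{for every level }\theta.\tag{13}$$
Fix a sample satisfying (13). We show that it satisfies (3).

**Step 2: splitting a violating vector.** Suppose that (3) fails. Since $\tau^2=\kappa$, there is $f$ with $f(\mathcal K)\le0$ such that $u=f_+$ and $g=Af$ satisfy $\|u\|=1>\|g\|$.

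For every $s>0$, (1) and (2) give
$$1=\langle u,f\rangle=\langle u,X_sf\rangle+s\langle u,X_sg\rangle\le\langle u,X_su\rangle+s.$$
As $\|X_s\|_2\le1$, it follows that
$$\|u-X_su\|^2\le2s,\qquad\|u-X_s^Tu\|^2\le2s.\tag{14}$$

Define
$$a=X_tu+tX_tg,\qquad a'=X_t^Tu\ge0,\qquad b=X_tf_-\ge0.$$
Then $f=a-b$ by (2). Applying (2) twice gives $f=X_t^2f+t(X_t+X_t^2)g$. Pairing with $u$ yields
$$1\le\langle u,X_t^2u\rangle-\langle a',b\rangle+2t,$$
and therefore
$$\langle a',b\rangle\le2t.\tag{15}$$

By (2) and (14),
$$X_su-X_{2s}u=\sqrt s\,X_s\xi_s,\qquad\xi_s=\frac{u-X_{2s}u}{2\sqrt s},\qquad\|\xi_s\|\le1.$$
Sum over $s=\frac12,\frac14,\dots,t$ and add $X_1u$. This writes $X_tu$ in the form (5), using only the blocks $\sqrt sX_s$. The same argument applies to the transposes. Hence the three vectors
$$a,\qquad a',\qquad a-(M-M_r)g$$
belong to $\mathcal E$. Since $b=a-Mg$, there are $\psi\in H$ and vectors $\xi,\xi',\xi''$ of norm at most $1$ such that
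$$\bar a=\langle\phi,\xi\rangle,\qquad\bar a'=\langle\phi,\xi'\rangle,\qquad\bar b=\psi+\langle\phi,\xi''\rangle.\tag{16}$$

**Step 3: a large level set.** Let $y=\min\{a,a',Yu\}_+$, with the minimum taken entrywise. By (14) and $t\le2^{-7}$,
$$\|y-u\|\le\|a-u\|+\|a'-u\|+\|Yu-u\|\le\tfrac38+\tfrac1{128}<\tfrac12.$$
Thus $\mathbb E_\nu[\bar y^2]\ge1/4$. Also $0\le y(z)\le\|Y(z,:)\|$, so (6) gives $\bar y^2\le2^{15}\rho$. Consequently
$$\bar y^2\le\frac1{16}+\sum_{\text{levels }\theta}4\theta^2\,\mathbf 1_{\{\bar y\ge\theta\}}.$$
Taking expectations, we find a level $\theta$ such that
$$\nu\{\bar a\ge\theta,\ \bar a'\ge\theta\}\ge\frac3{64\theta^2\ell}\ge2\alpha.\tag{17}$$

**Step 4: a sampled index where $f$ is positive.** Draw $\omega$ from $\mathcal N((\xi,\xi'),\eta^2I)$. The density of this law with respect to $\gamma_\theta$ has second moment
$$\exp\big((\|\xi\|^2+\|\xi'\|^2)/\eta^2\big)\le e^{m/16}.$$
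By Cauchy–Schwarz, (12) and (13), the probability that $\omega\in F_\theta$ is at most $(6\ell e^{-m/16})^{1/2}<1/2$.

Call an index $z$ *exceptional* if
$$|\langle\phi(z),\omega_1-\xi\rangle|>\theta/4\quad\text{or}\quad|\langle\phi(z),\omega_2-\xi'\rangle|>\theta/4.$$
Each index is exceptional with probability at most $4e^{-\theta^2/(32\eta^2D)}=k^{-3}/4$. So, with probability at least $1/2$, the exceptional set has $\nu$-measure at most $k^{-3}$ and is disjoint from $\mathcal K$. Fix $\omega\notin F_\theta$ with these two properties.

Every nonexceptional index of the set in (17) lies in $V_\omega$. Hence $\nu(V_\omega)\ge\alpha$. Let $U$ be the set of nonexceptional indices of $V_\omega$. On $U$ we have $\bar a\ge\theta/2$ and $\bar a'\ge\theta/2$. By (12) and (16), the pair $(\bar b,U)$ is admissible. By (15) and the nonnegativity of $a'$ and $b$,
$$\mathbb E_\mu[\bar b\mathbf 1_U]\le\frac1\alpha\cdot\frac2\theta\cdot2t=256\,t\theta\ell.$$

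Since $\omega\notin F_\theta$, some $z\in\mathcal K\cap V_\omega$ satisfies (8) for this pair. Using $N\le2C_0(m+r\ell)$, we obtain
$$\frac{\bar b(z)}\theta\le2^{13}C_0\Big(t\ell+\frac{rt\ell^2}m\Big)+72\sqrt{\frac D{m\theta^2}}.$$
By (4), (10) and (11),
$$t\ell\le c,\qquad\frac{rt\ell^2}m\le\frac{2^{23}c}{C_1},\qquad\frac D{m\theta^2}\le\frac{1296\cdot256}{c\,C_1}.$$
Choosing $c$ small and then $C_1$ large gives $\bar b(z)<\theta/2$.

The index $z$ is not exceptional, because it lies in $\mathcal K$. So $\bar a(z)\ge\theta/2$ and $f(z)=a(z)-b(z)>0$. This contradicts $f(\mathcal K)\le0$. ∎

*Proof of Theorem 1.* The value of $\kappa$ in Algorithm 1 satisfies $(1+(r/\kappa)^{1/3})^{3/2}\le1+\varepsilon$. Steps 3 and 4 of the algorithm compute the factors in Property 4. So Theorem 3 gives the error bound.

For the size, note that $\kappa=O(1+r/\varepsilon^2+r/\varepsilon^3)$. Hence
$$\Delta\le r\sqrt\kappa+\kappa\sqrt r=O\big(r+r^{3/2}/\varepsilon+r^{3/2}/\varepsilon^3\big),$$
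and $\ell=O(\log(2r+1/\varepsilon))$. ∎

## 5 The Size of a Minimal Core

We now prove Theorem 2. The matrix has about $r/3$ groups of indices, and unconstrained NMF needs only one additional factor for each group. A few heavily weighted rows and columns limit the coefficient that any single anchor can receive. This forces about $\sqrt r/C$ anchors in most groups.

*Proof of Theorem 2.* Put
$$q=\lfloor r/3\rfloor,\qquad\beta=\frac{6C}{\sqrt q},\qquad p=\frac1{2\beta q},\qquad\lambda=\frac1{1+2p}.$$

**The matrix.** Take a set $\mathcal F$ of $q^2$ *light* vertices $(c,i)$, $1\le c,i\le q$, where $c$ is the *group* of the vertex. Take a set $\mathcal H$ of $2q$ *heavy* vertices $u_1,\dots,u_q,v_1,\dots,v_q$. Join any two light vertices of the same group by an edge of weight $1/q$. Join $(c,i)$ to $u_i$ and to $v_c$ by edges of weight $p$.

Let $L$ be the Laplacian of this connected graph, with $1$ added to each heavy diagonal entry. It is an irreducible symmetric nonsingular M-matrix, so $G=L^{-1}$ has positive entries.

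The matrix $L(\mathcal F,\mathcal F)$ has one diagonal block $(1+2p)I-\mathbf 1\mathbf 1^T/q$ for each group. The inverse of this block is $\lambda(I+\beta\mathbf 1\mathbf 1^T)$. Let $R$ be $L(\mathcal F,\mathcal F)^{-1}$, extended by zeros to the heavy rows and columns. Define $Z\ge0$ by
$$Z(\mathcal H,:)=I,\qquad Z(\mathcal F,:)=-L(\mathcal F,\mathcal F)^{-1}L(\mathcal F,\mathcal H).$$
Block inversion gives
$$G=R+Z\,G(\mathcal H,\mathcal H)\,Z^T.\tag{18}$$
For $x$ in group $c$,
$$Z(x,u_j)=p\,R(x,(c,j)),\qquad Z(x,v_{c'})>0\iff c'=c.\tag{19}$$

For $w\ge1$, let $\Lambda_w$ be diagonal with entries $1$ on $\mathcal F$ and $w$ on $\mathcal H$. Then $M^{(w)}=\Lambda_wG\Lambda_w$ is a symmetric inverse M-matrix. By (18), subtracting $\lambda$ from each light diagonal entry leaves a matrix of nonnegative rank at most $2q+q\le r$. Hence
$$\tau_r^+(M^{(w)})\le\lambda q\quad\text{for all }w.$$

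We claim that, for all large $w$, every co-separable approximation with error at most $C\lambda q$ satisfies
$$|\mathcal K_2|\ge\frac q{4\beta}=\frac{q^{3/2}}{24C}.$$
Transposition then gives the same bound for $\mathcal K_1$, which proves the theorem.

**Passing to a limit.** Suppose the claim fails along a sequence $w\to\infty$. We may assume that $\mathcal K_1$ and $\mathcal K_2$ are fixed along the sequence. Undoing the scaling gives co-separable approximations
$$\widehat G=Q_1G(\mathcal K_1,\mathcal K_2)Q_2,\qquad\|\Lambda_w(G-\widehat G)\Lambda_w\|_F\le C\lambda q.$$
The matrices $\widehat G(:,\mathcal K_2)=Q_1G(\mathcal K_1,\mathcal K_2)$ are bounded. Since $G>0$ and $Q_1\ge0$, the factors $Q_1$ are bounded, and likewise $Q_2$.

Pass to a convergent subsequence. In the limit, $\widehat G$ agrees with $G$ on all heavy rows and columns, and
$$\|G-\widehat G\|_F\le C\lambda q.\tag{20}$$

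The identity block of $Q_1$ gives $\widehat G=Q_1\widehat G(\mathcal K_1,:)$. Restrict this equation to the heavy columns and cancel the invertible matrix $G(\mathcal H,\mathcal H)$. Doing the same for $Q_2$, we obtain
$$Q_1Z(\mathcal K_1,:)=Z,\qquad Q_2^TZ(\mathcal K_2,:)=Z.\tag{21}$$
Together with (18), this yields
$$G-\widehat G=R-Q_1R(\mathcal K_1,\mathcal K_2)Q_2.\tag{22}$$

**Counting anchors.** Let $k_c$ be the number of vertices of $\mathcal K_2$ in group $c$. Let $x$ and $z$ be vertices of that group outside $\mathcal K_2$. All terms in (21) are nonnegative, so (19) has three consequences.

- The columns $v_{c'}$ with $c'\ne c$ force $Q_1(x,s)=0$ for every light $s\in\mathcal K_1$ outside group $c$. Hence row $x$ of $Q_1R(\mathcal K_1,:)$ is supported in group $c$.
- For $s=(c,j)\in\mathcal K_2$, column $u_j$ of the first equation gives $\big(Q_1R(\mathcal K_1,:)\big)(x,s)\le R(x,s)=\lambda\beta$.
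- For the same $s$, column $u_j$ of the second equation gives $(1+\beta)\,Q_2(s,z)\le\beta$.

By (22),
$$(G-\widehat G)(x,z)\ge\lambda\beta-k_c\lambda\beta^2.$$

Since $|\mathcal K_2|<q/(4\beta)$, more than $q/2$ groups have $k_c\le1/(2\beta)\le q/2$. Each such group contributes at least $(q/2)^2$ entries of size at least $\lambda\beta/2$. Thus
$$\|G-\widehat G\|_F^2\ge\frac{\lambda^2\beta^2q^3}{32}=\frac{36}{32}\,(C\lambda q)^2,$$
which contradicts (20). ∎

**Remark.** Theorem 2 allows $\mathcal K_1$ to contain every row, so it also applies to ordinary separable NMF. Combined with Property 4, it shows that the exponent $3/2$ in Theorem 3 is optimal when $\kappa=r$.

## 6 Conclusion

For accretive inverse M-matrices, approximate co-separability follows from approximate low rank. For each fixed $\varepsilon$, a randomly selected core of side $\tilde O(r^{3/2})$ comes within a factor $1+\varepsilon$ of the rank-$r$ SVD. In the worst case, no choice of core improves the exponent.

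We do not claim that the logarithmic factors or the factor $\varepsilon^{-3}$ are optimal. It also remains open whether NMF without anchors can reach the same accuracy on this class with nearly $r$ factors.
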